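# Discrete Decompositions in Matroid Intersection Polyhedra: The Case of Large Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two matroids of rank $r$ on $n$ elements are given, and that a vector $x$ is a sum of $k$ bases of each. In general $x$ is not a sum of $k$ common bases. We prove three substitutes, under the hypothesis $k\ge \min\{2n^2r,\ (2r)^{12r^2}\}$. First, $x$ is a sum of common bases and of vectors which are sums of two bases of each matroid. Second, $x$ dominates a sum of $k-1$ common spanning sets. Both conclusions are best possible. Third, $x$ is a sum of $k+2$ common independent sets, and of $k+1$ if one of the matroids is strongly base orderable. (Aharoni and Berger have conjectured that $k+1$ always suffice.) A consequence is a discreteness theorem, in terms of half-integral points, for all but finitely many points of the intersection of two matroid polyhedra.

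## 1. Introduction

Let $M_1,M_2$ be matroids on $E$ having rank functions $r_1,r_2$, and let $P$ be the convex hull of their common independent sets. (Throughout, $n=|E|$, a set is identified with its incidence vector, and $x(A)$ denotes $\sum(x_e:e\in A)$.) Edmonds [12] proved that $P$ consists of the vectors $x\ge0$ satisfying $x(A)\le r_i(A)$ for all $A\subseteq E$ and $i=1,2$.

For a single matroid, Cunningham [9] showed that every point $x$ of the polyhedron is a convex combination of independent sets whose coefficients are integer combinations of $1$ and the components of $x$. He pointed out that no such result was known for $P$. This paper concerns what can take its place.

Call $x$ a *$k$-fold common independent set* if it is a sum of $k$ independent sets of $M_1$ and also a sum of $k$ independent sets of $M_2$. By the matroid partition theorem [11], these are exactly the integer vectors in $kP$. Define a *$k$-fold common base* in the same way.

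The literal analogue of Cunningham's theorem would make every $k$-fold common base a sum of $k$ common bases. Davies and McDiarmid [10] proved this when both matroids are strongly base orderable. (A matroid is *strongly base orderable* if any two bases $B,B'$ admit a bijection $f:B\to B'$ such that $(B\setminus X)\cup f(X)$ is a base for all $X\subseteq B$. Partition matroids and gammoids are examples.) In general the analogue fails for every $k\ge2$, and it is hard to decide whether a decomposition exists [4].

Our main result limits the failure when $k$ is large. Put
$$k_0(n,r)=\min\{2n^2r,\ (2r)^{12r^2}\}.$$

**Theorem 1.1.** *Let $M_1,M_2$ have rank $r\ge1$, and let $x$ be a $k$-fold common base, where $k\ge k_0(n,r)$. Then:*

(i) *$x$ is a sum of common bases (at least one) and $2$-fold common bases.*

(ii) *There are $k-1$ common spanning sets whose sum is at most $x$.*

(iii) *$x$ is a sum of $k+2$ common independent sets. If one of the matroids is strongly base orderable, then $k+1$ suffice.*

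An example in Section 2 shows that, however large $k$ may be, the $2$-fold bases in (i) are needed, and neither $k-1$ nor $k+1$ can be replaced by $k$.

The first term in $k_0$ is useful when $x$ has large components. The second does not depend on $n$, so it applies also to ordinary packing and covering.

**Theorem 1.2.** *Let $M_1,M_2$ be matroids on $E$, and let $r\ge1$ and $k\ge(2r)^{12r^2}$ be integers.*

(i) *If $r_1(E)+r_2(E)\le r$ and each matroid has $k$ disjoint bases, then there are $k-1$ disjoint common spanning sets.*

(ii) *If no common independent set has more than $r$ elements, and $E$ can be partitioned into $k$ independent sets of each matroid, then $E$ can be partitioned into $k+2$ common independent sets. If one of the matroids is strongly base orderable, then $k+1$ suffice.*

Without any restriction on $k$, Aharoni and Berger [1] obtained $\lfloor k/2\rfloor$ in (i) and $2k$ in (ii) by topological methods; see also [5]. They conjectured that $k+1$ is always correct in (ii), and this is known for $k=2$ [2]. Arndt, Moseley, Pruhs, Swamy and Zlatin [3] have made the bound $2k$ constructive, and obtain $(1+\varepsilon)k$ when $k$ is large enough in terms of $\varepsilon$ and $n$.

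Theorem 1.2 requires $k$ to be very large compared with the rank. In return its errors are absolute constants, and in (i) the constant is the least possible. We do not settle the conjecture: for two arbitrary matroids, even in this range, our covering bound exceeds the conjectured one by one.

Part (i) of Theorem 1.1 leads to the following form of Cunningham's discreteness theorem for two matroids. Its hypothesis excludes only finitely many points of $P$.

**Theorem 1.3.** *Let $x\in P$, and suppose that $x$ is not a rational vector with a common denominator less than $8n^3$. Then $x=\sum\lambda_jY_j$, where $Y_j$ is a $d_j$-fold common independent set, $d_j\in\{1,2\}$, and $\sum\lambda_jd_j=1$. Each $\lambda_j$ is nonnegative and is an integer combination of $1$ and the components of $x$.*

The proofs use the auxiliary digraph of the matroid intersection algorithm. The difference between $x$ and a multiple of a common base is a sum of dicycles in this digraph, but a dicycle need not describe a valid exchange. The main observation is that, when the number of dicycles is as large as possible, the obstructions to validity are few and are arranged in two forests.

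Section 2 describes this approach, and Section 3 establishes the structure of the obstructions. Section 4 proves Theorem 1.1 for $k\ge2n^2r$, and Section 5 proves it for $k\ge(2r)^{12r^2}$. Theorems 1.2 and 1.3 are derived in Section 6, together with an application to directed cuts. Section 7 contains some remarks.

## 2. The Idea of the Proof

Standard results on matroids which are used without reference can be found in [17]. We write $B-b+e$ for $(B\setminus\{b\})\cup\{e\}$, and $\triangle$ for symmetric difference. A *dicycle* is a simple directed cycle, possibly of length two. In set operations and sums it stands for its vertex-set.

We need two exchange lemmas. The first is the usual justification of matroid augmentations; see [9, Lemma 4.3(i)]. The second is due to Brualdi [6].

**Lemma 2.1.** *Let $B$ be a base of a matroid, let $T\subseteq B$, and let $p:T\to E\setminus B$ be an injection such that $B-b+p(b)$ is a base for all $b\in T$. Form the digraph on $T$ having an edge $(b,c)$, $b\ne c$, whenever $B-c+p(b)$ is a base. If this digraph is acyclic, then $(B\setminus T)\cup p(T)$ is a base.*

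**Lemma 2.2.** *If $B,B'$ are bases of a matroid, there is a bijection $p:B\setminus B'\to B'\setminus B$ such that $B-b+p(b)$ is a base for all $b\in B\setminus B'$.*

Fix a common base $B$ of $M_1,M_2$. The *auxiliary digraph* $G$ has vertex-set $E$. For $e\notin B$ and $b\in B$, it has an edge $(e,b)$ if $B-b+e$ is a base of $M_1$, and an edge $(b,e)$ if $B-b+e$ is a base of $M_2$.

**Lemma 2.3.** *Let $y$ be a $t$-fold common base. Put $u_e=y_e$ for $e\notin B$, and $u_b=t-y_b$ for $b\in B$. Then $u$ is a sum of dicycles of $G$.*

*Proof.* Write $y$ as a sum of $t$ bases of $M_1$, and apply Lemma 2.2 to $B$ and each of them. We obtain a family of edges of $G$, of which $u_e$ leave each $e\notin B$ and $u_b$ enter each $b\in B$. In the same way $M_2$ provides a family of edges, of which $u_b$ leave each $b\in B$ and $u_e$ enter each $e\notin B$. In the union of these families every vertex $v$ has in-degree and out-degree $u_v$. The union therefore decomposes into dicycles, whose sum is $u$. ∎

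If $\mathscr Z$ is any family of dicycles with sum $u$, then
$$y=tB+\sum_{Z\in\mathscr Z}\big((B\triangle Z)-B\big).\tag{1}$$
Suppose now that $x=y+NB$ with $N$ large. Then there are enough copies of $B$ to give one to each dicycle. If every $B\triangle Z$ were a common base, $x$ would be a sum of common bases.

The following well-known example shows what can go wrong. Let $M_1$ be the forest matroid of $K_4$, let $B=\{b_1,b_2,b_3\}$ be a star, and let $e_j$ be the edge disjoint from $b_j$. Let $M_2$ be the partition matroid with classes $\{b_j,e_j\}$. For $k\ge2$ the vector
$$x=(k-1)B+\{e_1,e_2,e_3\}$$
is a $k$-fold common base, since $E$ is a $2$-fold one. The common bases are the four stars, and each contains an even number of the $e_j$. So $x$ is not a sum of common bases. Since $x(E)=3k$, it is not a sum of $k$ common independent sets either, nor does it dominate a sum of $k$ common spanning sets.

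Here $Z=b_1,e_1,b_2,e_2,b_3,e_3$ is a dicycle of $G$, but $B\triangle Z$ is a circuit of $M_1$. Lemma 2.1 does not apply, because its digraph is a directed triangle. We turn to the study of such obstructions.

## 3. Decompositions with Many Dicycles

In this section $B$ and $u$ are as in Lemma 2.3, and $\mathscr Z$ is a family of dicycles of $G$ with sum $u$, chosen to have *as many members as possible*. Repeated dicycles count as different members. Notice that the vertex-set of a member of $\mathscr Z$ cannot be partitioned into two or more dicycles.

Let $Z\in\mathscr Z$. For $b\in Z\cap B$, let $p_1(b)$ be the predecessor and $p_2(b)$ the successor of $b$ on $Z$. Thus $p_i$ is a bijection from $Z\cap B$ to $Z\setminus B$, and $B-b+p_i(b)$ is a base of $M_i$.

Let $H_i(Z)$ be the digraph on $Z\cap B$ having an edge $(b,c)$, $b\ne c$, whenever $B-c+p_i(b)$ is a base of $M_i$. A *cluster of type $i$* of $Z$ is the vertex-set of a strong component of $H_i(Z)$ having more than one vertex. Clusters which belong to different members of $\mathscr Z$, or have different types, are regarded as different.

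Interchanging the matroids reverses $G$. It is therefore enough to prove each of the following lemmas for $i=1$.

**Lemma 3.1.** *$H_i(Z)$ has no dicycle of even length.*

*Proof.* Suppose that $b_1,\dots,b_l$ is such a dicycle in $H_1(Z)$. Replace each edge $(p_1(b_j),b_j)$ of $Z$ by $(p_1(b_j),b_{j+1})$, with subscripts taken modulo $l$. The successor permutation of $Z$ is thereby composed with an $l$-cycle, so its sign changes. It is therefore no longer cyclic, and we have partitioned the vertex-set of $Z$ into two or more dicycles. ∎

Chen, Ma and Zang [8] proved, as a case of a more general theorem, that the vertex-set of a digraph having no even dicycle can be partitioned into two sets, each inducing an acyclic subdigraph. Together with Lemma 2.1, this gives the first assertion of the next lemma.

**Lemma 3.2.** *Let $\varnothing\ne T\subseteq Z\cap B$. There is a partition $T=T_1\cup T_2$ such that $(B\setminus T_j)\cup p_i(T_j)$ is a base of $M_i$ for $j=1,2$. Moreover,*
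$$r_i\big((B\setminus T)\cup p_i(T)\big)\ge r-\tfrac12(|T|-1).$$

*Proof.* It remains to prove the inequality. Write $p$ for $p_1$, and let $M'=M_1/(B\setminus T)$. Then $p(T_1)\cup T_2$ and $p(T_2)\cup T_1$ are bases of $M'$.

If the inequality fails, then $p(T)$ has rank at most $|T|/2$ in $M'$. Since $p(T_1)$ and $p(T_2)$ are independent in $M'$, each has $|T|/2$ elements and spans $p(T)$. Hence $p(T_2)\cup T_2$ is also a base of $M'$; that is, $(B\setminus T_1)\cup p(T_2)$ is a base of $M_1$.

By Lemma 2.2, every vertex of $T_2$ is the tail of an edge of $H_1(Z)$ with head in $T_1$. By symmetry, every vertex of $T_1$ is the tail of an edge with head in $T_2$. Following these edges we find an even dicycle, contrary to Lemma 3.1. ∎

The next result controls the way in which clusters of different dicycles can meet.

**Lemma 3.3** (Forest lemma). *Fix $i$. The bipartite graph in which each cluster of type $i$ is joined to the elements of $B$ that it contains is a forest.*

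*Proof.* Otherwise there are distinct clusters $K_1,\dots,K_l$ of type 1 and distinct elements $b_1,\dots,b_l$, where $l\ge2$, such that $b_j,b_{j+1}\in K_j$ for each $j$. (Subscripts are taken modulo $l$.) Let $K_j$ belong to $Z_j$, and choose a dipath of $H_1(Z_j)$ from $b_j$ to $b_{j+1}$ within $K_j$. For every edge $(b,c)$ of this dipath, replace the edge $(p_1(b),b)$ of $Z_j$ by $(p_1(b),c)$. The $Z_j$ need not be distinct, but different clusters of type 1 of one dicycle are disjoint, so the replacements do not interfere.

Let $Z$ be one of the $Z_j$, and let $Z'$ be the subdigraph of $G$ into which it has been changed. Every vertex of $Z'$ has out-degree one. For each $j$ with $Z_j=Z$, the vertex $b_j$ has in-degree zero and $b_{j+1}$ has in-degree two. All other in-degrees are one. Since all out-degrees are one, $Z'$ contains a dicycle $Z''$. Since some in-degree is zero, $Z''$ does not use all the edges of $Z'$.

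Now take the union of all the $Z'$, counting edges with multiplicity. Each $b_j$ has lost one entering edge and gained one, so all degrees are the same as in the union of the original dicycles. After removing the dicycles $Z''$, we are left with a nonempty family of edges in which in-degree equals out-degree at every vertex. It decomposes into at least one further dicycle. We have obtained a larger family with sum $u$, a contradiction. ∎

Root each tree of each of the two forests at an element of $B$. Every cluster $K$ then has one element as its parent. Let $K'$ denote the set of its other elements. Since an element has at most one parent in each forest,

$$\text{every }b\in B\text{ belongs to }K'\text{ for at most one cluster }K\text{ of each type.}\tag{2}$$

For a strongly base orderable matroid the clusters are harmless. Here and later we use the fact that this class of matroids is closed under minors, direct sums, truncation, and induction through bipartite graphs [7, 15].

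**Lemma 3.4.** *If $M_i$ is strongly base orderable, then $(B\setminus T)\cup p_i(T)$ is a base of $M_i$ for every $T\subseteq Z\cap B$.*

*Proof.* We may assume that $T\ne\varnothing$. Let $b_1,\dots,b_l$ be its elements in their cyclic order on $Z$, and let $e_j=p_1(b_j)$. Let $M'$ be the restriction of $M_1/(B\setminus T)$ to $T\cup p_1(T)$, and let $M''$ be the partition matroid with classes $\{b_j,e_{j+1}\}$. By Lemma 3.2, the set $T\cup p_1(T)$ is a $2$-fold common base of these matroids. By the theorem of Davies and McDiarmid, it is the disjoint union of common bases $X$ and $Y$.

Let $J=\{j:b_j\notin X\}$. Applying Lemma 2.2 to $B$ and $(B\setminus T)\cup X$, we obtain edges of $G$ matching $\{e_{j+1}:j\in J\}$ to $\{b_j:j\in J\}$. Similarly, $Y$ provides such a matching for the indices outside $J$. These edges join the segments of $Z$ from $b_j$ to $e_{j+1}$ into dicycles which partition its vertex-set. There are at least two of these dicycles unless $J$ or its complement is empty. Hence one of $X,Y$ is $p_1(T)$, as required. ∎

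## 4. Bases of High Multiplicity

We can now prove the main result for vectors which contain many copies of one common base.

**Theorem 4.1.** *Let $M_1,M_2$ have rank $r$, let $B$ be a common base, and let $y$ be a $t$-fold common base. If $N\ge2tr+2$, then the conclusions of Theorem 1.1 hold for $x=y+NB$ and $k=t+N$.*

*Proof.* Choose $\mathscr Z$ as in Section 3, and let $m=|\mathscr Z|$. Every dicycle meets $E\setminus B$, so
$$m\le\sum_{Z\in\mathscr Z}|Z\setminus B|=y(E\setminus B)\le tr.\tag{3}$$
By (1),
$$x=(k-m)B+\sum_{Z\in\mathscr Z}(B\triangle Z).\tag{4}$$

(i) Apply Lemma 3.2 with $T=Z\cap B$. The two bases of $M_i$ which it provides have sum $B+(B\triangle Z)$. This holds for $i=1$ and $2$, so $B+(B\triangle Z)$ is a $2$-fold common base. By (4), $x$ is the sum of these $m$ vectors and of $k-2m\ge2$ copies of $B$.

(ii) We shall make each $B\triangle Z$ spanning by adding elements of $B$ to it, using no element twice.

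Let $K$ be a cluster of type $i$, and put $A_K=(B\setminus K)\cup p_i(K)$. Define a matroid $N_K$ on $B$ by the rank function
$$\rho_K(X)=r_i\big(A_K\cup(X\cap K')\big)-r_i(A_K).$$
Given $Y\subseteq B$, let $T$ consist of $Y\cap K'$ together with the parent of $K$. The set $A_K\cup(K'\setminus Y)$ contains $(B\setminus T)\cup p_i(T)$, so Lemma 3.2 gives
$$r_i\big(A_K\cup(K'\setminus Y)\big)\ge r-\tfrac12|Y\cap K'|.$$
The case $Y=\varnothing$ shows that $A_K\cup X$ spans $M_i$ for every base $X$ of $N_K$. The general case then shows that
$$\rho_K(B)-\rho_K(B\setminus Y)\le\tfrac12|Y\cap K'|.$$
Summing over the clusters of both types and using (2), we obtain
$$\sum_K\big(\rho_K(B)-\rho_K(B\setminus Y)\big)\le|Y|\qquad\text{for all }Y\subseteq B.$$
By the matroid union theorem, this is the condition for the matroids $N_K$ to have pairwise disjoint bases $X_K$. Let $X_Z$ be the union of the $X_K$ over the clusters of $Z$.

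We claim that $S=(B\triangle Z)\cup X_Z$ spans $M_i$, for $i=1$ and $2$. Order all the strong components $K_1,K_2,\dots$ of $H_i(Z)$ so that no edge goes from one to a later one. Put $X_{K_j}=\varnothing$ if $K_j$ is a single vertex. In every case $(B\setminus K_j)\cup p_i(K_j)\cup X_{K_j}$ spans $M_i$.

Let $D_j=(B\setminus Z)\cup K_1\cup\dots\cup K_j$. By the choice of the order, $D_j$ spans $p_i(K_j)$. Thus the set
$$D_{j-1}\cup p_i(K_j)\cup X_{K_j}$$
is spanned by $D_j$. It becomes a spanning set of $M_i$ when the $r-|D_j|$ elements of $B\setminus D_j$ are added. So its rank is at least $|D_j|$, and it spans $D_j$. Since $S$ contains $D_0$, $p_i(K_j)$ and $X_{K_j}$, it follows by induction that $S$ spans every $D_j$, and hence spans $B$. This proves the claim.

Take these $m$ common spanning sets, together with $k-1-m$ copies of $B$. The $X_Z$ are disjoint subsets of $B$, so by (4) the sum of these $k-1$ sets is at most $x$.

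(iii) Let $S_Z$ be the union of the sets $K'$ over the clusters of $Z$. By Lemma 3.1, a dicycle of $H_i(Z)$ has at least three vertices. They lie in a single cluster, so
$$\text{every dicycle of }H_i(Z)\text{ has at least two vertices in }S_Z.\tag{5}$$

If $S_Z=\varnothing$, then $B\triangle Z$ is a common base by Lemma 2.1, and we call $Z$ itself a *piece*. Otherwise $|S_Z|\ge2$, and the pieces of $Z$ are its dipaths between consecutive vertices of $S_Z$, with both ends included.

Let $W=b_0,e_1,b_1,\dots,e_l,b_l$ be such a dipath. The set $\{b_1,\dots,b_l\}$ has just one vertex in $S_Z$, so by (5) it induces an acyclic subdigraph of $H_1(Z)$. By Lemma 2.1, exchanging it for $\{e_1,\dots,e_l\}$ turns $B$ into a base of $M_1$, and this base contains $B\triangle W$. The same argument with $\{b_0,\dots,b_{l-1}\}$ applies to $M_2$. Thus $B\triangle W$ is a common independent set.

Let $q$ be the total number of pieces. As in (3), $q\le tr\le k$. Each element of $S_Z$ lies in two pieces of $Z$, and each other vertex of $Z$ lies in one. Therefore (4) becomes
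$$x=(k-q)B+\sum_W(B\triangle W)+\sum_{Z\in\mathscr Z}S_Z.$$
By (2), the last sum is a sum of two subsets of $B$. This expresses $x$ as a sum of $k+2$ common independent sets.

If $M_2$, say, is strongly base orderable, define $S_Z$ using only the clusters of type 1. Independence in $M_1$ follows as before, and independence in $M_2$ follows from Lemma 3.4. The sets $S_Z$ are now disjoint, so $k+1$ sets suffice. ∎

To find a base of high multiplicity we round down a fractional decomposition, as in the argument of Schrijver reported in [9, Section 7].

*Proof of Theorem 1.1 when $k\ge2n^2r$.* By [12], $x/k$ is in the convex hull of the common bases, which has dimension less than $n$. Hence $x=\sum_{j=1}^n\lambda_jB_j$, where the $B_j$ are common bases, $\lambda_j\ge0$, and $\sum\lambda_j=k$. We may assume that $\lambda_1\ge k/n\ge2nr$.

The integer vector $y=x-\sum\lfloor\lambda_j\rfloor B_j$ is a $t$-fold common base, where $t=k-\sum\lfloor\lambda_j\rfloor\le n-1$. Since $\lfloor\lambda_1\rfloor\ge2nr\ge2tr+2$, Theorem 4.1 applies to $y+\lfloor\lambda_1\rfloor B_1$. To each of the resulting families we add $\lfloor\lambda_j\rfloor$ copies of $B_j$, for $j\ge2$. ∎

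## 5. Matroids of Bounded Rank

When $x$ is $(0,1)$-valued, no base can occur in it twice. We shall find instead many different common bases which behave like copies of a single one. The first step is to remove common bases from $x$ until only a bounded part remains.

**Lemma 5.1.** *Let $M_1,M_2$ have rank $r\ge1$, and let $x$ be a $k$-fold common base with $k>2r^4$. Then there is a common base $B$ such that $x-B$ is a $(k-1)$-fold common base.*

*Proof.* Choose a random common base $B$ with expectation $x/k$. Then $B\le x$, because $x$ is integer-valued.

Consider first $M_1$. The function $\sigma(A)=kr_1(A)-x(A)$ is nonnegative and submodular, so $\sigma(A\cap A')\le\sigma(A)+\sigma(A')$. Say that a base $I$ is *tight* on $A$ if $|I\cap A|=r_1(A)$. The probability that $B$ is not tight on $A$ is at most $\sigma(A)/k$. Call a flat $A$ *critical* if $\sigma(A)<r$.

Write $x$ as a sum of bases $I_1,\dots,I_k$ of $M_1$. At most $\sigma(A)$ of them are not tight on $A$. So on each critical flat at least one of $I_1,\dots,I_r$ is tight.

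For $j\le r$ and $b\in I_j$, let $A(j,b)$ be the intersection of all critical flats which contain $b$ and on which $I_j$ is tight. (One such flat is $E$.) By considering ranks we see that $A(j,b)$ is the intersection of at most $r$ of them, so $\sigma(A(j,b))<r^2$. There are at most $r^2$ sets $A(j,b)$. Hence $B$ is tight on all of them with probability greater than $1-r^4/k$.

Suppose that this happens. Let $A$ be a critical flat, and choose $j\le r$ with $I_j$ tight on $A$. For every $b\in I_j\cap A$ we have $b\in A(j,b)\subseteq A$, so $B\cap A$ spans $b$. Therefore $B$ is tight on $A$.

The same argument applies to $M_2$. Since $2r^4<k$, some choice of $B$ is tight on all critical flats of both matroids. For this $B$ we have
$$r_i(A)-|B\cap A|\le kr_i(A)-x(A)$$
for every flat $A$ of $M_i$. Indeed, the left side is zero if $A$ is critical, and otherwise the right side is at least $r$. Thus $(x-B)(A)\le(k-1)r_i(A)$ for all flats, and hence for all sets. The partition theorem completes the proof. ∎

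*Proof of Theorem 1.1 when $k\ge(2r)^{12r^2}$.* Put
$$t=2r^4,\qquad N=2tr+2,\qquad L=(2r)^6.$$
Then $L\ge8Nr$ and $k\ge L^{2r^2}$. Repeated use of Lemma 5.1 gives
$$x=y+B_1+\dots+B_{k-t},$$
where $y$ is a $t$-fold common base and the $B_j$ are common bases. List the elements of each $B_j$ in any order as $b_j^1,\dots,b_j^r$.

For a nonempty set $J$ of indices, let $F_i^a(J)$ be the closure of $\{b_j^a:j\in J\}$ in $M_i$. Call $J$ *stable* if every $J'\subseteq J$ with $|J'|\ge|J|/L$ satisfies $F_i^a(J')=F_i^a(J)$ for all $i$ and $a$.

Begin with the set of all indices, and pass to an offending subset as long as the current set is not stable. Each step lowers the sum of the ranks of the $2r$ flats, and this sum lies between $2r$ and $2r^2$. We therefore reach a stable set $J$ with
$$|J|\ge(k-t)L^{-(2r^2-2r)}\ge L^2/2\ge N^2.$$
Write $F_i^a$ for $F_i^a(J)$. Stability has the following consequence.

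$(*)$ If a flat $F$ of $M_i$ does not contain $F_i^a$, then $b_j^a\in F$ for fewer than $|J|/L$ indices $j\in J$.

Introduce a set $B^*=\{g_1,\dots,g_r\}$ of new elements, and extend $M_i$ to a matroid $M_i^*$ on $E\cup B^*$ by placing $g_a$ freely on $F_i^a$. Explicitly, a set is independent in $M_i^*$ if each of its new elements $g_a$ can be replaced by an element of $F_i^a$ so as to give an independent set of $M_i$ of the same cardinality. This matroid is induced from $M_i$ through a bipartite graph. It has rank $r$, its restriction to $E$ is $M_i$, and it is strongly base orderable if $M_i$ is.

Any $B_j$ with $j\in J$ shows that $B^*$ is a common base of $M_1^*,M_2^*$. So Theorem 4.1 applies to $y+NB^*$. Fix one of its conclusions, and call the members of the resulting family *parts*. Each $g_a$ occurs at most $N$ times in all the parts together, and exactly $N$ times in cases (i) and (iii). A part contains at most $2r\le N$ occurrences of new elements. By König's edge-colouring theorem we can label these occurrences with $1,\dots,N$, so that two occurrences have different labels whenever they lie in the same part or are occurrences of the same element.

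Choose $j(1),\dots,j(N)$ independently and uniformly from $J$. Replace the occurrence of $g_a$ labelled $l$ by $b_{j(l)}^a$. We show that, with positive probability, the $j(l)$ are distinct and each part retains its required property, now with respect to $M_1,M_2$.

That property is certified by independent sets of $M_1^*$ and $M_2^*$. For each matroid we use the part itself, or the two bases of which it is the sum, or a base which it contains. In all we need at most $2(t+N+2)\le4N$ such sets.

Let $I$ be one of them, independent in $M_i^*$, and replace its new elements one at a time. Suppose that the current set $I'$ is still independent and that $g_a$ is to be replaced next. Let $F$ be the intersection of $E$ with the closure of $I'-g_a$ in $M_i^*$. This is a flat of $M_i$, and by the definition of $M_i^*$ it does not contain $F_i^a$. The label of this occurrence of $g_a$ differs from the labels already used in $I$. So by $(*)$, its replacement lies in $F$ with conditional probability less than $1/L$. If it lies outside $F$, we again have an independent set of the same cardinality.

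The probability that some certificate is spoiled is therefore less than $4Nr/L\le\frac12$. The probability that two of the $j(l)$ coincide is at most $\binom N2/|J|\le\frac12$. Hence a successful choice exists. The sum of the new parts is $y+\sum_lB_{j(l)}$, or in case (ii) is at most this vector. Adding the remaining bases $B_j$ completes the proof. ∎

## 6. Spanning Sets, Independent Sets, and Dijoins

The other results follow by standard reductions to common bases.

*Proof of Theorem 1.2(i).* Let $x$ be the incidence vector of the union of the $2k$ given bases, so that $x(E)\le kr$. Add $r$ new elements, which are loops in both matroids. Give them integer multiplicities between $0$ and $k$, so that the resulting vector $x'$ has component-sum $kr$.

Let $M_i'$ be the matroid on the enlarged set whose bases are the spanning sets of cardinality $r$. Its rank function is
$$r_i'(A)=\min\{|A|,\ r_i(A)+r-r_i(E)\}.$$
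Clearly $x'(A)\le k|A|$. Each of the $k$ given bases of $M_i$ has at least $r_i(E)-r_i(A)$ elements outside $A$, so also $x'(A)\le kr-k(r_i(E)-r_i(A))$. Hence $x'$ is a $k$-fold common base of $M_1',M_2'$. Apply Theorem 1.1(ii) and delete the new elements. The resulting sets span both $M_1$ and $M_2$, and they are disjoint because $x$ is $(0,1)$-valued. ∎

Theorem 1.2(ii) is the case $x=E$ of the following result.

**Corollary 6.1.** *Suppose that no common independent set has more than $r\ge1$ elements. Let $x$ be a $k$-fold common independent set, where $k\ge k_0(n+r,r)$. Then $x$ is a sum of $d_j$-fold common independent sets, where $d_j\in\{1,2\}$ and $\sum d_j=k$. It is also a sum of $k+2$ common independent sets, and of $k+1$ if one of the matroids is strongly base orderable.*

*Proof.* Since $x\in kP$, we have $x(E)\le kr$. Add $r$ new elements, which are coloops in both matroids, and truncate both matroids to rank $r$. Give the new elements integer multiplicities between $0$ and $k$, so as to bring the component-sum up to $kr$. The resulting vector satisfies the inequalities of the partition theorem, so it is a $k$-fold common base. Apply Theorem 1.1 and delete the new elements. ∎

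*Proof of Theorem 1.3.* Take $r=n$ in Corollary 6.1, and notice that $k_0(2n,n)\le8n^3$. If $x$ is rational with least common denominator $k$, then $1/k$ is an integer combination of $1$ and the components of $x$. It is enough to apply the corollary to $kx$.

Otherwise, let $V$ be the smallest rational subspace containing $(x,1)$, and let $C$ be the cone generated by $P\times\{1\}$. A defining inequality of $C$ which is tight at $(x,1)$ is tight throughout $V$. So $C$ contains a neighbourhood of $(x,1)$ in $V$.

Only finitely many nonzero integer vectors in $C$ have last component less than $8n^3$, and $(x,1)$ is not a multiple of any of them. Hence $(x,1)$ lies in a rational cone $C'\subseteq C$ which spans $V$ and contains none of these vectors. Every such cone can be subdivided into cones generated by bases of the lattice of integer vectors in $V$ [14, Section 2.6]. Thus
$$(x,1)=\sum\gamma_l\,(x^l,k_l),\qquad\gamma_l\ge0,$$
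where the vectors $(x^l,k_l)\in C'$ form a basis of this lattice. Such a basis extends to a basis of $\mathbb Z^{n+1}$, so each $\gamma_l$ is an integer combination of the components of $(x,1)$. Finally, $x^l$ is a $k_l$-fold common independent set with $k_l\ge8n^3$, and we apply Corollary 6.1 to it. ∎

A *dijoin* of a digraph is a set of edges meeting every directed cut.

**Corollary 6.2.** *Let a connected digraph with $m\ge1$ edges have nonnegative integer edge-weights $w$. Suppose that every directed cut has weight at least $k$, where $k\ge8m^3$. Then for any nonnegative integers $k',k''$ with sum $k$, we can write $w=w'+w''$, where $w',w''$ are nonnegative integer vectors giving every directed cut weight at least $k'$ and $k''$, respectively.*

*Proof.* We may assume that no weight exceeds $k$. By the Lucchesi–Younger theorem [16], $w/k$ is in the convex hull of the dijoins. Frank and Tardos [13] construct two matroids of rank $m$ on two copies of the edge-set, whose common bases consist of a dijoin in the first copy together with its complement in the second. Thus $(w,k\mathbf 1-w)$ is a $k$-fold common base, and $k\ge k_0(2m,m)$.

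Apply Theorem 1.1(i). All the parts are $1$-fold or $2$-fold, and at least one is $1$-fold. They can therefore be grouped into a $k'$-fold and a $k''$-fold common base. The restrictions of these to the first copy are $w'$ and $w''$. ∎

## 7. Some Remarks

*The Covering Bound*

The difference between parts (ii) and (iii) of Theorem 1.1 comes from the way in which a cluster $K$ is repaired. For spanning sets, any base of the matroid $N_K$ is a repair. By Lemma 3.2 these bases need only half of $K'$, in a fractional sense, so the two forests can share one copy of $B$.

For independent sets we cut the dicycle at every element of $K'$, and each forest uses a copy of $B$. A repair which allowed the two forests to share one copy would prove the conjecture of Aharoni and Berger in the range of Theorem 1.1. We have not found one.

*The Size of $k$*

Lemma 5.1 alone gives errors bounded by a polynomial in $r$, for every $k$. The large threshold in Theorem 1.2 is needed only to find a stable set of indices. It would be interesting to know whether a threshold polynomial in $r$ is enough, or indeed whether Theorem 1.1 needs any hypothesis on $k$.

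*Half-Integral Coefficients*

In the example of Section 2, the four stars of $K_4$ cover every edge twice, so $2x$ is a sum of $2k$ common bases. We do not know whether this holds for every $k$-fold common base. For a given pair of matroids, Theorem 1.1(i) shows that it holds for all $k\ge k_0(n,r)$ if it holds for $k=2$.
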